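# Optimal Preservation of Multivariate Ranks under Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation-Assisted Sample Synthesis (PASS) adds noise to a latent sample and seeks to keep its multivariate ranks. The existing guarantee contains an error that remains as the noise tends to zero. This paper determines the best guarantee over all ways of defining the ranks. Fix a dimension $d\ge2$, a uniform or standard Gaussian base, and an evenly spread grid such as the Halton grid. For Gaussian noise of size $\tau\le1$ and all large $n$, the smallest mean squared rank change among permutation-equivariant assignments to the grid has order $\tau^2+\tau n^{-1/d}$. There is no logarithmic factor, even in the plane. The rate is attained by explicit distribution-free ranks, obtained by rounding a flow instead of solving an optimal transport problem. In the same setting, we show that perturbing a single record with small $\tau$ forces every such assignment to move its ranks by an expected total distance of at least a constant times $\tau\log\min(n,1/\tau)$. This logarithm is absent in one dimension.

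## I. Introduction

Ranks connect a synthetic record to the individual it represents. In the PASS method of Liu, Shen and Shen [1], a base sample $\boldsymbol U$ is first ordered so that its ranks agree with those of the latent data. Noise of size $\tau$ then turns it into a sample $\boldsymbol V$ with the same law. Personalization and data integration rely on the ranks surviving this second step.

The ranks in [1] come from an optimal assignment to a grid [2], [3]. Their preservation is derived by comparing each sample with a population rank map, using the estimation theory of [4], [5]. Up to logarithms, the resulting bound on the mean squared rank change contains the term $n^{-1/2}$ for $2\le d\le4$ and $n^{-1/d}$ for $d\ge5$, however small $\tau$ is. For a uniform base, optimal matching theory [6], [7] improves the bound to $\tau^2+n^{-2/d}$ for $d\ge3$ and to $\tau^2+n^{-1}\log n$ for $d=2$. A comparison with population ranks cannot go further, because those matching rates are sharp.

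Other work studies stability directly. Chatterjee and Ray [8] consider optimizers when one input is resampled, and Ndiaye [9] describes how optimal transport ranks depend on one point. Stable algorithms have been designed for approximate matchings [10] and for assigning workers to tasks [11]. Wang, Wu, Xu and Yolou [12] find the noise level at which a Gaussian sample can be paired with its noisy copy when both are observed. To our knowledge, none of this work determines how stable an exact ranking can be when each sample is ranked separately.

This paper answers that question. Specifically:

1. **Stable Ranks.** We construct distribution-free ranks whose mean squared change is $O(\tau^2+\tau n^{-1/d})$ on any evenly spread grid. The bound holds for product bases with bounded densities and for noise with independent coordinates and finite fourth moment (Theorem 1 and Remark 1).

2. **Optimality.** For a uniform or standard Gaussian base, Gaussian noise with $\tau\le1$, and large $n$, no rank map has a smaller order (Theorem 2).

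3. **A Multivariate Obstruction.** In the same model, for small $\tau$, every rank map responds to the perturbation of one record with an extra logarithmic factor (Theorem 3). Hence the optimal rate cannot be reached by adding up the effects of individual records.

Section II defines rank maps and gives the construction. Section III states the guarantees and lower bounds, and Section IV concludes. The supplementary materials contain the proofs.

## II. Flow-Assisted Ranks

Throughout, $d\ge2$, $n\ge2$ and $h=n^{-1/d}$. The grid $\mathcal H$ consists of $n$ distinct points of $[0,1]^d$, called *sites*. Sample points are called *records*.

### A. Rank Maps and Perturbation

**Assumption 1** (Evenly Spread Grid). There are probability densities $(\omega_z)_{z\in\mathcal H}$ on $[0,1]^d$ such that $n^{-1}\sum_z\omega_z=1$ and each $\omega_z$ is supported within distance $Ah$ of $z$.

Thus the grid is within $Ah$ of the uniform law in the $\infty$-Wasserstein distance. In particular, a ball of radius $r\ge h$ contains at most $Cnr^d$ sites. Unless stated otherwise, constants depend only on $d$ and $A$.

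**Lemma 1** (Halton Grid). *The first $n$ Halton points, in the first $d$ prime bases, satisfy Assumption 1 with $A=A(d)$.*

**Definition 1** (Rank Map). A rank map measurably assigns to almost every $\boldsymbol x=(x_1,\dots,x_n)$ a bijection $i\mapsto R_i(\boldsymbol x)$ onto $\mathcal H$, in such a way that permuting the records permutes their ranks. A *seeded* rank map also depends on a random seed. The seed is independent of the data and is held fixed across samples.

For an iid sample with a density, the ranks form a uniform permutation of $\mathcal H$, independent of the unordered sample. Every rank map is therefore distribution-free, and the rank matching step of PASS still returns an iid base sample. We use the loss of [1],
$$\|R(\boldsymbol V)-R(\boldsymbol U)\|_n^2=n^{-1}\sum_{i=1}^n|R_i(\boldsymbol V)-R_i(\boldsymbol U)|^2 .$$

**Perturbation.** We adopt the product setting of Example 1 in [1]. The iid base vectors $U_i$ have independent coordinates with distribution functions $F_a$. The iid noise vectors $\epsilon_i$ are independent of $\boldsymbol U$ and also have independent coordinates. If $\tilde F_a$ is the distribution function of $U_{ia}+\tau\epsilon_{ia}$, then
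$$V_{ia}=F_a^{-1}\big(\tilde F_a(U_{ia}+\tau\epsilon_{ia})\big);\qquad a=1,\dots,d. \tag{1}$$
In the *standard model*, the base is uniform on $[0,1]^d$ or $N(0,I_d)$, and $\epsilon_i\sim N(0,I_d)$. The base is known in PASS, so we may apply $F=(F_1,\dots,F_d)$ first and rank points of the unit cube.

### B. Construction

**Cells and Boxes.** Let $\lambda_0=\lambda_0(d)$ be a large constant. Let $N=2^K$ be the largest power of two with $n/N^d\ge\lambda_0$, and let $N=1$ if there is none. Put $\lambda=n/N^d$, so that $1\le\lambda<2^d\lambda_0$. Dilate the records, sites and densities by $N$. The records become $y_i\in[0,N]^d$, and $\sum_z\omega_z=\lambda$.

A *cell* is a unit cube, identified with its lowest corner $c\in\{0,\dots,N-1\}^d$. We write $[x]$ for the cell containing $x$, with coordinates clipped to this range. The *boxes* arise by bisecting the whole cube in the directions $1,\dots,d$ cyclically until cells are reached. The lower and upper halves of a box $Q$ are $Q^-$ and $Q^+$.

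**Flows and Loops.** A flow is an antisymmetric function on ordered pairs of adjacent cells. Its divergence is its net outflow. Let $\mathsf p(b,c)$ be the unit flow along the lattice path from $b$ to $c$ that adjusts the coordinates in the order $1,\dots,d$.

A *$k$-cube* is a dyadic cube $Q$ of side $2^k$. Its lowest cell is $o(Q)$ and its parent $(k+1)$-cube is $\hat Q$. A *$k$-face* is a pair $e=(Q,B)$ of adjacent $k$-cubes, ordered in the positive direction. The flux $J(e)$ is the total flow from $Q$ to $B$. Put $H_Q=\mathsf p(o(Q),o(\hat Q))$ and
$$\gamma_e=\mathsf p(o(Q),o(B))+H_B-\mathsf p(o(\hat Q),o(\hat B))-H_Q .$$
This is a closed loop of length at most $C2^k$.

The *flow ranks* are computed in five steps. The random draws are independent, and together they form the seed.

1. **Smooth the records.** Draw one shift $\xi$ uniformly from $[-1/4,1/4]^d$. Place record $i$ in the cell $X_i=[y_i+\xi]$, and define $m(Q)=\sum_i\Pr_\xi(X_i\in Q)$.

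2. **Place the sites.** Attach a half-open, possibly degenerate rectangle $\Omega(Q)$ to each box. The whole cube is its own rectangle. When $Q$ is bisected, cut $\Omega(Q)$ in the same direction in the proportions $\theta_Q:1-\theta_Q$. Here $\theta_Q=m(Q^-)/m(Q)$, with $0/0=1/2$, so that $\lambda|\Omega(Q)|=m(Q)$. Draw $\zeta_z\sim\omega_z$, and place site $z$ in the cell $X_z$ whose rectangle contains $\zeta_z$.

3. **Form a real flow.** Let $\tilde X_i,\tilde X_z$ be the placements under fresh copies $\tilde\xi,\tilde\zeta_z$, and let $\tilde{\mathrm E}$ average over these copies. Set
$$J=\sum_z\tilde{\mathrm E}\,\mathsf p(X_z,\tilde X_z)-\sum_i\tilde{\mathrm E}\,\mathsf p(X_i,\tilde X_i). \tag{2}$$

4. **Round the flow.** For each face $e$ of each level $0\le k<K$, draw $u_e$ uniformly from $[0,1)$. Set
$$\hat J=J+\sum_e\eta_e\gamma_e,\qquad \eta_e=\lfloor J(e)+u_e\rfloor-J(e). \tag{3}$$

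5. **Route sites to records.** Number the units of $\hat J$ on each edge. The inputs of a cell are its sites and its entering units. The outputs are its records and its leaving units. List both by a fixed convention, with the records sorted by $\langle y_i,v\rangle$ for one uniformly drawn direction $v$. If $c$ has $g$ inputs, join them to its outputs by a uniform permutation $\pi_{c,g}$, drawn in advance for every pair $(c,g)$. The record reached from site $z$ receives the rank $z$.

**Lemma 2** (Validity of the Construction). *The flow $\hat J$ is integral, each cell has equally many inputs and outputs, and the five steps define a seeded rank map.*

**Connection with Matching Theory.** The rectangles in Step 2 are those of Ajtai, Komlós and Tusnády [6], applied to smoothed counts. The passage from a real flow to an integer flow and then to a bijection follows the plan of Marks and Unger [13]. The additional requirement here is stability. Each correction $\eta_e$ depends only on one flux modulo one, and the contributions of different records to the change in that flux largely cancel.

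## III. Statistical Guarantee and Its Limits

### A. Perturbation of All Records

**Theorem 1** (Rank Preservation by Flow Ranks). *Suppose Assumption 1 holds. Let $(Y_i,Y_i')_{i=1}^n$ be iid pairs whose $d$ coordinate pairs $(Y_{ia},Y'_{ia})$ are independent. Suppose that each $Y_{ia}$ and $Y'_{ia}$ is uniform on $[0,1]$ and that $\mathrm E|Y_1'-Y_1|^4\le\tau^4$. Then, averaging over the data and the seed, the flow ranks satisfy*
$$\mathrm E\|R(\boldsymbol Y')-R(\boldsymbol Y)\|_n^2\le C(\tau^2+\tau n^{-1/d}), \tag{4}$$
$$\Pr\big(R_1(\boldsymbol Y')\ne R_1(\boldsymbol Y)\big)\le C\tau n^{1/d}. \tag{5}$$
*Moreover, $\mathrm E\|R(\boldsymbol Y)-\boldsymbol Y\|_n^2$ is at most $Cn^{-2/d}$ for $d\ge3$ and at most $Cn^{-1}(\log n)^2$ for $d=2$.*

**Remark 1.** Suppose each $F_a$ in (1) is $L$-Lipschitz and the noise has a finite fourth moment. Then $Y_i=F(U_i)$ and $Y_i'=F(V_i)$ satisfy
$$|Y'_{ia}-Y_{ia}|\le L\tau(|\epsilon_{ia}|+\mathrm E|\epsilon_{ia}|).$$
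Hence (4) and (5) hold for PASS, with constants that also depend on $L$ and that moment. The construction uses neither $\tau$ nor the noise law. By the last claim of the theorem, it estimates the same population rank map $F$ as optimal transport ranks do.

**Theorem 2** (Optimal Rate). *Under Assumption 1 and the standard model, there are constants $c_0,C,n_0>0$ such that, for $n\ge n_0$ and $0<\tau\le1$,*
$$c_0(\tau^2+\tau n^{-1/d})\le\inf_R\mathrm E\|R(\boldsymbol V)-R(\boldsymbol U)\|_n^2\le C(\tau^2+\tau n^{-1/d}).$$
*The infimum may be taken over deterministic or over seeded rank maps.*

**Remark 2.** The rank-preservation theorem of [1] states its noise term as $\tau^2n^{-1/2}+f(\tau)$, where $f(\tau)=\sup|F-\tilde F|^2$. Its proof treats $n^{-1}\sum_i|\epsilon_i|^2$ as $O_p(n^{-1/2})$, although this average has order one. The first summand should therefore be $\tau^2$. For a Gaussian base $f(\tau)=O(\tau^4)$, so by Theorem 2 the printed rate cannot hold in expectation for any rank map.

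**Remark 3.** By (5), pairing records of equal rank recovers all but a vanishing fraction of the true pairs when $\tau=o(n^{-1/d})$. For Gaussian data in fixed dimension, this condition is necessary even for a procedure that examines both samples together [12, Theorem 3].

### B. Perturbation of One Record

Let $\boldsymbol U^{(1)}=(V_1,U_2,\dots,U_n)$. In one dimension, with ranks $i/n$, each record that the first one passes contributes $2/n$ to the total rank movement. The expected total is therefore $O(\tau)$. No multivariate rank map has this property.

**Theorem 3** (Logarithmic Cost of One Record). *Under Assumption 1 and the standard model, there are constants $c_0,\tau_0,n_0>0$ such that the following holds for $n\ge n_0$ and $0<\tau\le\tau_0$. For every rank map, seeded or not, the changes $\Delta_j=|R_j(\boldsymbol U^{(1)})-R_j(\boldsymbol U)|$ satisfy*
$$\mathrm E\sum_{j=1}^n\Delta_j\ge c_0\tau\log\min(n,1/\tau),\qquad \mathrm E\sum_{j=1}^n\Delta_j^2\ge c_0\tau n^{-1/d}\log\min(n,1/\tau).$$

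For $\tau\le n^{-1/d}$, the $n$ single-record losses thus add up to at least a constant times $\tau n^{-1/d}\log n$. By Theorem 1, flow ranks lose only $O(\tau n^{-1/d})$ when all records are perturbed together.

## IV. Conclusion

In the standard model, the best order of rank preservation on an evenly spread grid is $\tau^2+\tau n^{-1/d}$, and flow ranks attain it. The results have limitations. The dimension is fixed, and the upper bound uses independent coordinates. Flow ranks need not be cyclically monotone, and we do not decide whether optimal transport ranks attain the same rate for small $\tau$. We also do not prove an upper bound matching Theorem 3.

# Supplementary Materials

## V. Overview

Section VI verifies the construction and the Halton grid. Section VII develops the estimates behind Theorem 1. Section VIII proves the three theorems.

## VI. Properties of the Construction

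We repeatedly use the following comparison. Let $\Omega,\Omega'$ be the rectangles given by two systems of proportions $\theta,\theta'$, and let $\beta_a(Q)$ be the length of side $a$ of $\Omega(Q)$. For any box $B$, the corresponding endpoints of side $a$ of $\Omega(B)$ and $\Omega'(B)$ differ by at most
$$\sum_{Q\supsetneq B,\ Q\text{ cut in direction }a}\beta_a(Q)\,|\theta_Q-\theta'_Q|. \tag{6}$$
To see this, replace the proportions one at a time, starting with the smallest box. When $\theta_Q$ is replaced, $\Omega(Q)$ is still unchanged, and each endpoint inside it moves by at most the corresponding term.

**Proof of Lemma 1:** Let $p_a$ be the bases. Starting from the unit cube, repeatedly choose a direction $a$ of longest side and cut every current box into $p_a$ equal parts. Continue as long as the new boxes have volume $t\ge2/n$. All boxes have bounded aspect ratio. By the Chinese remainder theorem, a box of volume $t$ contains $nt$ sites up to an error of less than one.

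Build rectangles as in Step 2, with proportions given by the site counts. These proportions differ from $1/p_a$ by $O(1/(nt))$. The errors have a bounded sum over the levels, so each rectangle has sides $O(t^{1/d})$. By the argument for (6), its corners lie within
$$C\sum_t t^{1/d}/(nt)\le Cn^{-1/d}$$
of those of its box. The sum runs over the levels and is geometric because $d\ge2$. Take $\omega_z$ to be uniform on the rectangle of the final box containing $z$. $\square$

**Proof of Lemma 2:** Given the data, the expected numbers of records and of sites in a cell $c$ both equal $m(c)$. So the divergence of (2) at $c$ is the number of sites placed there minus the number of records placed there.

Let $J_k=\sum J(e)\,\mathsf p(o(Q),o(B))$, summed over the $k$-faces $e=(Q,B)$. Then $J_0=J$, $J_K=0$, and
$$\sum_{k\text{-faces }e}J(e)\gamma_e=J_k-J_{k+1}-\sum_{k\text{-cubes }Q}\operatorname{div}J(Q)\,H_Q .$$
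The last sum is an integer flow. Summing over $k$ shows that $J-\sum_eJ(e)\gamma_e$ is integral, and hence so is $\hat J$. Loops have no divergence, so inputs and outputs balance.

Each unit of flow and each record has exactly one predecessor, and a site has none. A route that starts at a site therefore never repeats a unit and ends at a record. Distinct routes end at distinct records. No step uses the labels of the records. $\square$

## VII. Technical Lemmas for Theorem 1

We work in the dilated cube. A prime denotes the run on $\boldsymbol y'$ with the same seed. Put $s=N\tau$ and $D_i=|y_i'-y_i|$, so that $\mathrm ED_i^4\le s^4$. Let $\ell_Q=|Q|^{1/d}$. Given a cell $c$, let $Q_j$ be the box of volume $2^j$ containing it, and let $\ell_j=2^{j/d}$.

**Tame Fields.** Write $\langle G\rangle=N^{-d}\sum_c\mathrm EG(c)$. A nonnegative field $G$ is *tame* if it depends only on $(\boldsymbol y,\boldsymbol y')$ and satisfies $\langle G^p\rangle\le C_p$ for every $p\ge1$, uniformly in $n$ and $s$. Sums, products and powers of tame fields are tame.

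Put $\kappa=1/100$. If $G$ is tame, so is $c\mapsto\max_bG(b)(1+|b-c|)^{-\kappa}$. Indeed, for $p>d/\kappa$ we can bound the $p$th power of the maximum by a sum over $b$.

The letter $T$ denotes a tame field $T\ge1$ that may change at each occurrence. With this convention,
$$T(b)\le T(c)(1+|b-c|)^{\kappa}\quad\text{for all cells }b,c. \tag{7}$$
The number of records within a bounded distance of a cell is tame. Consequently $T([y_1])$ has bounded moments of all orders.

The deterministic field
$$w(c)=1+\max\{k\le K:\operatorname{dist}(c_a,2^k\mathbb Z)\le2^{k/2}\text{ for some }a\}$$
is also tame, since level $k$ qualifies for at most a fraction $C2^{-k/2}$ of the cells.

**Critical Coordinates.** For $\ell=2^k\le N$, call coordinate $a$ of a record *$\ell$-critical* if $\operatorname{dist}(y_a,\ell\mathbb Z)\le|y_a'-y_a|+1$. Separating the event $|y_a'-y_a|>\sqrt\ell$ gives
$$\Pr(a\text{ is }\ell\text{-critical})\le(s+4)\ell^{-1/2}. \tag{8}$$
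Let $\mathcal E_\ell$ be the event that record 1 has an $\ell$-critical coordinate. By Cauchy–Schwarz,
$$\mathrm E[D_1^2;\mathcal E_\ell]\le Cs^2(1+s)\ell^{-1/4}. \tag{9}$$

**Lemma 3** (Box Masses). *Let $\delta_Q=|m'(Q^-)-m(Q^-)|+|m'(Q^+)-m(Q^+)|$. For $1\le j\le dK$,*
$$\big\langle(\ell_j^{1-d}\delta_{Q_j})^2\big\rangle^{1/2}\le Cs(1+s)\ell_j^{-1/8}.$$

**Proof of Lemma 3:** Consider the boxes of volume $2^{j-1}$, and let $\ell\asymp\ell_j$ be their shortest side. For each of them, $m'-m$ is a sum of $n$ centered iid terms. The absolute contributions of record 1 to all these boxes add up to at most $CD_1$, and they vanish outside $\mathcal E_\ell$. By (9),
$$\sum_{|Q|=2^j}\mathrm E\delta_Q^2\le Cns^2(1+s)\ell_j^{-1/4}.$$
Divide by the number $N^d\ell_j^{-d}$ of boxes and use $d/2\le d-1$. $\square$

Let $\alpha(c)$ be the lowest corner of $\Omega(c)$, and put $S(c)=\alpha(c)-c$.

**Lemma 4** (Rectangles). *For all cells $b,c$ and all boxes $B\ni c$:*

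*(a) the sides of $\Omega(c)$ are at most $T(c)$, and $|S(b)-S(c)|\le T(c)(1+|b-c|)^{1/2}$;*

*(b) $|S'(c)-S(c)|\le(1+s)T(c)$;*

*(c) $|\Omega(B)\triangle\Omega'(B)|\le T(c)\,\ell_B^{d-1}\sum_{Q\supsetneq B}\ell_Q^{1-d}\delta_Q$;*

*(d) $\langle|S|^4\rangle^{1/4}$ is at most $C$ for $d\ge3$ and at most $C\log n$ for $d=2$.*

**Proof of Lemma 4:** We have $\mathrm Em(Q)=\lambda|Q|$. Rosenthal's inequality gives $\|m(Q)-\lambda|Q|\|_p\le C_p|Q|^{1/2}$. Also
$$|2\theta_Q-1|\le C|Q|^{-1}\sum_\pm\big|m(Q^\pm)-\lambda|Q|/2\big|,$$
as one sees by treating the case $m(Q)<\lambda|Q|/2$ separately. Thus $\|2\theta_Q-1\|_p\le C_p|Q|^{-1/2}$, and the field
$$Z(c)=1+\max_{j\ge1}j^{-1}2^{j/2}|2\theta_{Q_j}-1|$$
is tame. Bounding the factors with $j\le4\log_2Z$ by $2$ gives $\prod_j(1+|2\theta_{Q_j}-1|)\le CZ^4$. Hence a product of proportions taken from $r$ distinct ancestors of $c$ is at most $T(c)2^{-r}$. In particular, $\beta_a(Q_j)\le T(c)\ell_j$. Part (d) now follows from (6) with $\theta'\equiv1/2$, since the $j$th term has $L^4$ norm $O(2^{j/d-j/2})$.

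*Part (a).* The bound on the sides has just been shown. For $b\ne c$, let $Q_j$ be the smallest box containing both. Reset the proportions of $Q_j$ and its descendants to $1/2$. By (6), this moves $\alpha(c)$ by at most $T(c)\sum_{i\le j}i2^{i/d-i/2}\le T(c)j^2$, and likewise for $b$.

After the reset, $\alpha(b)-\alpha(c)=M(b-c)$, where $M$ is diagonal and
$$\|M-I\|\le T(c)\sum_{i>j}i2^{-i/2}\le T(c)\,j2^{-j/2}.$$
Since $|b-c|\le C2^{j/2}$, we obtain $|S(b)-S(c)|\le(T(b)+T(c))j^2$.

The hyperplane that bisects $Q_j$ separates $b$ from $c$. It lies at a multiple of $2^k$, where $k=\lceil j/d\rceil-1$. So either $k<w(c)$ or $|b-c|>2^{k/2}$. In both cases $j\le C(w(c)+\log(1+|b-c|))$, and (7) gives (a).

*Part (b).* The identity
$$m(Q)(\theta_Q-\theta_Q')=(1-\theta_Q')(m-m')(Q^-)-\theta_Q'(m-m')(Q^+)$$
shows that
$$m(Q)|\theta_Q-\theta'_Q|\le\delta_Q. \tag{10}$$
Put $G_j=\ell_j|\theta_{Q_j}-\theta'_{Q_j}|$. All its moments are bounded, because $d\ge2$. By (10), Lemma 3 and the bound $\Pr(m(Q)<|Q|/2)\le C/|Q|$, we have $\langle G_j\rangle\le C(1+s)^2\ell_j^{-1/8}$. Therefore
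$$\langle G_j^p\rangle\le\langle G_j\rangle^{1/2}\langle G_j^{2p-1}\rangle^{1/2}\le C_p(1+s)\ell_j^{-1/16}.$$
By Minkowski's inequality, $(1+s)^{-1}\sum_jG_j$ is tame. Now apply (6).

*Part (c).* Let $\sigma_a(Q)=\prod_{l\ne a}\beta_l(Q)$. By (6),
$$|\Omega(B)\setminus\Omega'(B)|\le2\sum_{Q\supsetneq B}\sigma_a(B)\beta_a(Q)|\theta_Q-\theta_Q'|,$$
where $a$ is the direction in which $Q$ is cut. The bound on products of proportions gives $\sigma_a(B)\le T(c)(\ell_B/\ell_Q)^{d-1}\sigma_a(Q)$. Use $\sigma_a(Q)\beta_a(Q)=m(Q)/\lambda$ and (10), and then exchange the two runs. $\square$

Let $r_z$ be the largest distance from $X_z$ of a cell on the route of $z$. Let $\mathcal F$ be generated by the data and by all of the seed except the permutations $\pi_{c,g}$.

**Lemma 5** (Routes). *(a) A path $\mathsf p(X_z,\tilde X_z)$ with an endpoint at $c$ has length at most $T(c)$. The cell $c$ has at most $T(c)$ inputs.*

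*(b) For every tame $T_0$ there is a tame $T$ such that*
$$\mathrm E\Big[\sum_{z:\ \text{the route of }z\text{ visits }c}T_0(X_z)(1+r_z)^2\ \Big|\ \mathcal F\Big]\le T(c).$$

**Proof of Lemma 5:** *Part (a).* Suppose that $\Omega(b)$ and $\Omega(c)$ both meet the support of $\omega_z$. Lemma 4(a) and (7) give $|b-c|\le T(c)(1+|b-c|)^{1/2}$, and hence $|b-c|\le T(c)$. Also, at most $T(c)$ supports meet $\Omega(c)$.

If a site path from $b$ visits $c$, then $|b-c|\le T(b)$, and (7) gives $|b-c|\le T(c)$. It follows that $|J|\le T(c)$ on the edges at $c$. Loops of level $k$ run along axis-parallel lines through $2^k\mathbb Z^d$, and a bounded number of them use any given edge. Thus $|\hat J-J|\le Cw(c)$ on the edges at $c$.

*Part (b).* Call a cell *full* if its open central cube of side $1/2$ contains a record. Such a cell has a record among its outputs for every $\xi$. Any $r$ given cells all fail to be full with probability at most $\exp(-2^{-d}\lambda r)$. There are at most $C_d^r$ connected sets of $r$ cells containing $b$.

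For $\lambda_0$ large, a union bound therefore gives a tame $T$ with the following property. Every connected set of $r>T(b)$ cells containing $b$ has at least $r/2$ full cells. For $N=1$ this is vacuous.

A route that starts at $b$ and reaches distance $r$ must leave its first $r$ distinct cells. These form a connected set within distance $r$ of $b$. When the route first enters a cell, the permutation of that cell is still unexposed. If the cell is full, the route ends there with conditional probability at least $1/(T(b)r^\kappa)$, by (a) and (7). Hence, for $r>T(b)$,
$$\Pr(r_z\ge r\mid\mathcal F)\le\exp\big(-r^{1-\kappa}/T(b)\big).$$
It follows that $\mathrm E[(1+r_z)^2;r_z\ge r\mid\mathcal F]\le T(b)(1+r)^{-d-1}$ for all $r\ge0$. Take $r=|b-c|$, sum over the at most $T(b)$ sites at $b$, and then sum over $b$ using (7). $\square$

Call a cell *changed* if the two runs differ in its set of sites, in its ordered list of records, or in the value of $\hat J$ on one of its edges. This event belongs to $\mathcal F$.

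**Lemma 6** (Changed Cells). *If $s\le1$ and $T$ is tame, then $\mathrm E\sum_{c\text{ changed}}T(c)\le Csn$, where $C$ also depends on the moment bounds of $T$.*

**Proof of Lemma 6:** Write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the integers. For $e=(Q,B)$, put $T(e)=T(o(Q))$. With $\ell=2^k$, we first prove that for every tame $T$,
$$\mathrm E\sum_{k\text{-faces}}T(e)\|J'(e)-J(e)\|_{\mathbb Z}\le Csn\,\ell^{-17/16}, \tag{11}$$
$$\mathrm E\sum_{0\text{-faces}}T(e)|J'(e)-J(e)|\le Csn. \tag{12}$$

A $k$-face in direction $a$ is specified by a position $t\in\ell\mathbb Z$ and dyadic intervals $I=(I_l)_{l\ne a}$. The flux of $\mathsf p(b,c)$ through it equals
$$(1\{c_a\ge t\}-1\{b_a\ge t\})\prod_{l<a}1\{c_l\in I_l\}\prod_{l>a}1\{b_l\in I_l\}. \tag{13}$$
This depends only on the $k$-cubes containing $b$ and $c$.

*Contribution of the sites.* By (13), the path of $z$ contributes to $J'(e)-J(e)$ only if $\zeta_z$ or $\tilde\zeta_z$ is sent to different $k$-cubes in the two runs. Suppose it is sent to $B$ in one run. By Lemma 5(a) and (7), the weighted sum of the absolute fluxes of that run's path is at most $\ell^{2\kappa}T(c)$ for every $c\in B$.

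The densities of the $\zeta_z$ sum to $\lambda$. By Lemma 4(c), the sites therefore contribute at most
$$C\ell^{2\kappa}\,\mathrm E\sum_{k\text{-cubes }B}\min_{c\in B}T(c)\,|\Omega(B)\triangle\Omega'(B)|\le Cn\,\ell^{2\kappa-1}\sum_{j>dk}\big\langle T\,\ell_j^{1-d}\delta_{Q_j}\big\rangle .$$
By Cauchy–Schwarz and Lemma 3, this is at most $Csn\,\ell^{2\kappa-9/8}$. The bound holds for absolute values, so it serves for both (11) and (12). With $k=0$, it also covers the cells whose set of sites changes.

*Contribution of the records.* By (13), the averaged path of a record has flux $(\chi_t-\iota_t)G_I$, where
$$\chi_t=\tilde{\mathrm E}\,1\{\tilde X_a\ge t\},\qquad\iota_t=1\{X_a\ge t\},\qquad G_I=\prod_{l<a}\tilde{\mathrm E}\,1\{\tilde X_l\in I_l\}\prod_{l>a}1\{X_l\in I_l\}.$$
Here $\sum_IG_I=1$, and $G_I$ does not involve coordinate $a$. The change in this flux is
$$(\chi_t'-\chi_t)G_I-(\iota_t'-\iota_t)G_I+(\chi_t'-\iota_t')(G_I'-G_I). \tag{14}$$

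For each of the three terms, the sum of its absolute values over the $k$-faces has $\xi$-average at most $CD$. This follows from four facts:

- $\sum_t|\chi_t'-\chi_t|\le2D$;
- $\mathrm E_\xi|\iota_t'-\iota_t|=|\chi_t'-\chi_t|$;
- $\sum_t|\chi_t'-\iota_t'|\le1$;
- $\Pr_\xi([y+\xi]\ne[y'+\xi])\le CD$.

The faces involved lie within $C(\ell+D)$ of $y$, so their weights are at most $T([y])\ell^\kappa(1+D)^\kappa$. Hölder's inequality now completes the proof of (12). The same bound covers the cells that gain or lose a record.

For (11), consider the first term of (14). Given $\xi$, it is iid across records. It has mean zero, because $y_a$ and $y_a'$ have the same law and are independent of the other coordinates. Let $\Sigma_e$ be its sum over the records. By (9) and (7),
$$\sum_e\mathrm E\Sigma_e^2\le Cns^2\ell^{-1/4},\qquad\sum_e\mathrm ET(e)^2\le Cn\ell^{2\kappa-d}.$$
Hence $\mathrm E\sum_eT(e)|\Sigma_e|\le Csn\,\ell^{\kappa-9/8}$.

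The second term of (14) is an integer unless $a$ is $\ell$-critical and some $y_l$ with $l\ne a$ lies within $1$ of $\ell\mathbb Z$. The third term vanishes unless $y_a'$ lies within $1$ of $\ell\mathbb Z$ and some $l\ne a$ is $\ell$-critical. By (8) and the independence of the coordinates, these exceptions have probability at most $C\ell^{-3/2}$.

Apply Hölder's inequality with $D$ in $L^4$ and $T([y])(1+D)^\kappa$ in $L^{48}$. The exceptions contribute at most
$$Csn\,\ell^{\kappa}\big(\ell^{-3/2}\big)^{3/4-1/48}\le Csn\,\ell^{-17/16}.$$
This proves (11).

*Rounding.* The correction $\eta_e$ is periodic in $J(e)$ with period one. For uniform $u$ we have $\mathrm E_u|\lfloor x+u\rfloor-\lfloor x'+u\rfloor|=|x-x'|$. Thus $\mathrm E_u|\eta'_e-\eta_e|\le2\|J'(e)-J(e)\|_{\mathbb Z}$. By (7), the total weight along $\gamma_e$ is at most $\ell^{1+\kappa}T(e)$. From (3), (11) and (12),
$$\mathrm E\sum_{0\text{-faces}}T(e)|\hat J'(e)-\hat J(e)|\le Csn\Big(1+\sum_{k\ge0}2^{k(\kappa-1/16)}\Big)\le Csn .$$
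Both flows are integral, so this covers the cells with a changed edge.

*Order of the records.* Two records in the same cell satisfy $|y_i-y_j|\le C$. Their order along $v$ reverses with conditional probability at most $C(D_i+D_j)/|y_i-y_j|$. Summing over ordered pairs with $|y_i-y_j|\le C$, we have
$$\mathrm E\sum T([y_i])^3\le Cn,\qquad\mathrm E\sum\big(D_i/|y_i-y_j|\big)^{3/2}\le Cns^{3/2}.$$
The second bound holds because $y_j$ is independent of $(y_i,D_i)$ and $3/2<d$. By Hölder's inequality, reversals contribute at most $Csn$. $\square$

## VIII. Proofs of the Main Results

**Proof of Theorem 1:** Let record $i$ receive the site $z$ in the first run and $z'$ in the second. The site $z$ is within a constant of $\Omega(X_z)$, and $|[y_i]-X_z|\le r_z+C$. Lemma 4(a) gives
$$|z-\alpha([y_i])|\le T(X_z)(1+r_z), \tag{15}$$
and likewise for the second run. Lemma 4(a),(b) give
$$|\alpha([y_i])-\alpha'([y_i'])|\le2D_i+(1+s)T([y_i]).$$
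Combining these bounds with (7), we obtain
$$|z-z'|^2\le CD_i^2+(1+s)^2\big\{T(X_z)(1+r_z)^2+T(X'_{z'})(1+r'_{z'})^2\big\}. \tag{16}$$

If $s\ge1$, sum (16) over all records. Lemma 5(b), summed over all cells, bounds the expectation by $Cs^2n$.

If $s\le1$, observe that a route with no changed cell is a route in both runs. So when $z\ne z'$, both routes that end at $i$ visit a changed cell. Sum (16) over these records. Lemmas 5(b) and 6 bound the expectation by
$$Cs^2n+\mathrm E\sum_{c\text{ changed}}T(c)\le Csn .$$
The same argument bounds the expected number of such records by $Csn$.

Divide by $nN^2$ and use $N\asymp n^{1/d}$ to obtain (4). Exchangeability gives (5), which is trivial for $s\ge1$. The last claim follows from (15), Lemma 5(b) and Lemma 4(d), since $\mathrm E\sum_i|S([y_i])|^2\le Cn\langle|S|^4\rangle^{1/2}$. $\square$

For the lower bounds, we return to the original scale. By conditioning on the seed, it suffices to treat deterministic rank maps. The next lemma is a smoothing argument of the kind used by Ledoux [15]. It relies on the Gaussian $L^1$ Poincaré inequality [14]: for a standard Gaussian vector $G$ of any dimension and a Lipschitz function $f$,
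$$\mathrm E|f(G)-\mathrm Ef(G)|\le\sqrt{\pi/2}\;\mathrm E|\nabla f(G)|.$$

**Lemma 7** (Perturbation and Resampling). *In the standard model with $0<\tau\le1$, let $\boldsymbol U$ have any number of records, and let $\tilde{\boldsymbol U}$ be an independent copy. There is a universal $C$ such that, for every bounded measurable real function $f$,*
$$\mathrm E|f(\boldsymbol U)-f(\tilde{\boldsymbol U})|\le C\tau^{-1}\,\mathrm E|f(\boldsymbol U)-f(\boldsymbol V)|.$$

**Proof of Lemma 7:** By integrating over level sets, we may assume that $f$ takes values in $\{0,1\}$. Put
$$\boldsymbol Z=\boldsymbol U+\tau\boldsymbol\epsilon,\qquad g=\mathrm E[f(\boldsymbol U)\mid\boldsymbol Z],\qquad\varepsilon=\mathrm E\min(g,1-g).$$
Since $\boldsymbol V$ is a function of $\boldsymbol Z$, we have $\varepsilon\le\mathrm E|f(\boldsymbol U)-f(\boldsymbol V)|$.

Given $\boldsymbol Z$, the coordinates of $\boldsymbol U$ are independent Gaussian or truncated Gaussian variables with variance at most $\tau^2$. Hence $\nabla g=\tau^{-2}\operatorname{Cov}(f(\boldsymbol U),\boldsymbol U\mid\boldsymbol Z)$ has norm at most $1/\tau$.

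Let $\psi$ equal $0$ on $[0,1/4]$, equal $1$ on $[3/4,1]$, and be linear in between. Then $\mathrm E|\psi(g)-f(\boldsymbol U)|\le4\varepsilon$ and $\mathrm E|\nabla\psi(g)|\le8\varepsilon/\tau$. The vector $\boldsymbol Z$ is a $\sqrt2$-Lipschitz image of a standard Gaussian vector. The Poincaré inequality therefore gives $\mathrm E|f-\mathrm Ef|\le8\varepsilon+C\varepsilon/\tau$, which proves the lemma. $\square$

**Merging Close Sites.** A closed ball of radius $h$ contains at most a constant number $M$ of sites. Join two sites if their distance is less than $h/M$. Each component has at most $M$ sites, since a connected set of $M+1$ sites would fit in such a ball.

Let $\varphi$ send each site to a fixed representative of its component. Then $|\varphi(z)-z|\le h$, distinct values of $\varphi$ are at least $h/M$ apart, and
$$|\varphi(z)-\varphi(z')|\le C\min\{|z-z'|,\ |z-z'|^2/h\}. \tag{17}$$

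**Proof of Theorem 2:** The upper bound follows from Theorem 1 and Remark 1. For each $\tau$, some fixed seed does at least as well as the average.

For the lower bound, $R_1(\boldsymbol U)$ and $R_1(\tilde{\boldsymbol U})$ are independent and uniform on $\mathcal H$. For large $n$, the expected distance between their images under $\varphi$ is therefore bounded below by a positive constant. Lemma 7, applied to each coordinate, gives
$$\mathrm E|\varphi(R_1(\boldsymbol V))-\varphi(R_1(\boldsymbol U))|\ge\tau/C .$$
By (17) and Jensen's inequality, $\mathrm E|R_1(\boldsymbol V)-R_1(\boldsymbol U)|^2\ge\max(\tau^2,\tau h)/C$. Exchangeability completes the proof. $\square$

The final proof combines a logarithmic potential with a Hardy-type inequality. Related obstructions are the average stretch of spanning trees in grids [16] and the lower bounds for embedding transportation metrics into $L_1$ [17], [18]. The latter also rest on Sobolev inequalities.

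**Proof of Theorem 3:** Put $f_j(x)=\varphi(R_j(x,U_2,\dots,U_n))$, and define
$$\Gamma=\mathrm E\sum_j|f_j(V_1)-f_j(U_1)|,\qquad\rho=\max(\tau,n^{-1/(3d)}).$$
By (17), it suffices to prove $\Gamma\ge\tau\log(1/\rho)/C$ for small $\rho$. We may assume that $\Gamma\le\tau\log n$. All integrals below are over $[0,1]^d$, where both base densities are bounded below.

*Step 1: the rank of the moving record is spread out.* Apply Lemma 7 to the first record alone. By symmetry and the separation of the values of $\varphi$, resampling one record changes the merged rank of a given other record with probability at most
$$\frac{C\Gamma}{\tau h(n-1)}\le Cn^{-1/2}\log n\le C\rho^d .$$
Let $x,x'$ be fresh base vectors. Except with probability $C\rho^d$, the values $f_1(x)$ and $f_1(x')$ equal the merged ranks of $x$ and $x'$ in the sample $(x,x',U_3,\dots,U_n)$. Before merging, those two ranks are a uniform pair of distinct sites. Hence
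$$\Pr\big(|f_1(x)-f_1(x')|\le\sqrt d\,\rho\big)\le C\rho^d. \tag{18}$$

Tile the rank space by cubes of side $\rho$. Let $\mathcal G$ consist of those $x\in[0,1]^d$ for which the tile containing $f_1(x)$ has a preimage in $[0,1]^d$ of volume at most $C_1\rho^d$. By (18) and Markov's inequality, $\mathrm E|\mathcal G|\ge1/2$ for a large constant $C_1$. Moreover,
$$|\{x\in\mathcal G:|f_1(x)-b|\le r\}|\le Cr^d\qquad\text{for all }b\in\mathbb R^d,\ r\ge\rho. \tag{19}$$

Define $q_b(x)=1_{\mathcal G}(x)/(\rho+|f_1(x)-b|)$. By (19), $|\{q_b>t\}|\le Ct^{-d}$ for all $t>0$. Because $d\ge2$, integrating over $t$ shows that $q=q_b$ satisfies
$$0\le q\le1/\tau,\qquad\int_Eq\le C|E|^{1-1/d}\quad\text{for all measurable }E\subset[0,1]^d. \tag{20}$$
The constant weight $q=1$ satisfies (20) as well.

*Step 2: a weighted Poincaré inequality.* Define
$$\mathcal V(f)=\tau^{-d-1}\iint_{|x-x'|\le2\sqrt d\,\tau}|f(x)-f(x')|\,dx\,dx'.$$
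Take two conditionally independent copies of $U_1$ given $U_1+\tau\epsilon_1$. The conditioning vector has density at most one, so the copies have joint density at least $\tau^{-d}/C$ on the region of integration. The triangle inequality through $f_j(V_1)$ gives
$$\mathrm E\sum_j\mathcal V(f_j)\le C\Gamma/\tau. \tag{21}$$

Let $\bar f_j$ be the average of $f_j$ on each cube of a partition of side $1/\lceil1/\tau\rceil$. Then $\int|f_j-\bar f_j|\le C\tau\mathcal V(f_j)$, and $\bar f_j$ has total variation at most $C\mathcal V(f_j)$. Let $\mu_j$ be a coordinatewise median of $\bar f_j$.

A subset $E$ of the cube with $|E|\le1/2$ has relative perimeter at least $|E|^{1-1/d}/C$. Apply this to the level sets of each coordinate of $\bar f_j-\mu_j$, and use the coarea formula. For every $q$ satisfying (20), we obtain
$$\int q\,|f_j-\mu_j|\le\tau^{-1}\int|f_j-\bar f_j|+\int q\,|\bar f_j-\mu_j|\le C\mathcal V(f_j). \tag{22}$$

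*Step 3: a conserved potential.* The multiset $\{f_j(x)\}_{j=1}^n$ does not depend on $x$, because the ranks exhaust the grid. Thus, for almost all $x,x'$,
$$\sum_{j=1}^n\log\frac{\rho+|f_1(x)-f_j(x)|}{\rho+|f_1(x)-f_j(x')|}=0 .$$
Isolate the term $j=1$ and apply $\log(1+t)\le t$ to the others. This gives
$$\log\Big(1+\frac{|f_1(x)-f_1(x')|}{\rho}\Big)\le\sum_{j\ge2}\frac{|f_j(x)-\mu_j|+|f_j(x')-\mu_j|}{\rho+|f_1(x)-f_j(x')|}. \tag{23}$$

Integrate over $x\in\mathcal G$ and $x'\in[0,1]^d$. For the first summand in each numerator, fix $x'$ and use (22) with $q=q_{f_j(x')}$. For the second, use $\int q_b\le C$ and then (22) with $q=1$. By (21), the integrated right side of (23) has expectation at most $C\Gamma/\tau$.

For each $x'$, (19) shows that $|f_1(x)-f_1(x')|>\sqrt\rho$ on all of $\mathcal G$ except a set of volume at most $C\rho^{d/2}$. The integrated left side therefore has expectation at least
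$$\big(\tfrac12-C\rho^{d/2}\big)\cdot\tfrac12\log(1/\rho).$$
For $\tau\le\tau_0$ and $n\ge n_0$, this is at least $\tfrac18\log(1/\rho)$. Hence $\Gamma\ge\tau\log(1/\rho)/C$. Since $\log(1/\rho)\ge(3d)^{-1}\log\min(n,1/\tau)$, the theorem follows. $\square$
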